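# Multi-class AUC Optimization from Multiple Unlabeled Datasets and the Order of Their Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

With two classes, an AUC-optimal model can be learned from unlabeled datasets when only the order of their class priors is known. With $K\ge3$ classes, the argument behind this fact fails. We study $m$ unlabeled sets of size $n$ that share arbitrary class-conditional distributions. Their prior vectors are drawn independently from an unknown bounded, Hölder-$\frac12$ density. For each class, the learner is told only how the sets are ordered by the prior of that class. Given also one class-balanced unlabeled sample of size $mn$, we prove that the minimax excess risk for the multi-class AUC is of order

$$\min\Big\{1,\sqrt{d/(mn)}\Big\}+m^{-3/2}.$$

This holds for every class of scores whose level sets have VC dimension $d\ge2$, when $K$, the confidence level and a sufficiently large smoothness bound are fixed. For balanced accuracy, the same upper bound holds without the extra sample, and it is tight in the worst case over hypothesis classes. In this model, orders therefore give the fully supervised rate whenever $n\le dm^2$. The method reweights the sets in $O(m)$ time and then solves one empirical risk minimization problem.

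## 1 Introduction

Weakly supervised learning asks how little supervision is enough to train a good model. In U$^m$ learning, no instance has a label. The data are $m$ unlabeled sets with different class priors, and most methods take the values of these priors as input (Lu et al. 2021; Tang et al. 2022). Xie, Liu, and Li (2023) showed that, for binary AUC optimization, the order of the priors suffices.

Natural applications, such as votes by district or diagnoses by region, usually have more than two classes. The corresponding supervision is one ranking of the sets for each class. The binary argument does not extend to this case. With two classes, the difference between two mixtures is a multiple of the difference between the classes, so only a sign is unknown. With three classes, a direction is unknown. Existing multi-class guarantees avoid this problem by assuming numerical priors, or by imposing conditions such as irreducibility on the classes (Katz-Samuels, Blanchard, and Scott 2019).

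We show that orders still suffice, for a different reason. The priors of each set sum to one. When $K\ge3$ and the prior vectors fill out a region, this constraint ties the $K$ rankings together. Within that region, they determine the priors up to a shift and one common scale, and this is all that a learner needs.

Our contributions are as follows. They concern a fixed $K\ge3$ and priors drawn independently from a bounded Hölder-$\frac12$ density.

- We give a linear-time procedure, Ord-U$^m$, that uses only the rankings. It recovers the priors of a constant fraction of the sets, up to shift and scale, with root mean square error $O(1/m)$. It then produces training weights whose bias is only $O(m^{-3/2})$.
- We prove an excess risk bound $O(\sqrt{d/(mn)}+m^{-3/2})$ for balanced accuracy and, given a balanced unlabeled sample, for the multi-class AUC. The class-conditional distributions are arbitrary, and the exponent does not depend on $K$.
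- We prove matching lower bounds, for every score class in the case of AUC and for worst-case classes in the case of balanced accuracy. The term $m^{-3/2}$ has no binary counterpart, and it remains however large the sets are.

Section 2 fixes notation. Section 3 presents the method and its guarantees, Section 4 discusses related work, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Preliminary

Let $P_1,\dots,P_K$ be the class-conditional distributions on a space $\mathcal X$, and let $P_0=\frac1K\sum_{k=1}^KP_k$. For a score $f:\mathcal X\to\mathbb R$ and finite signed measures $D,D'$, define

$$B_f(D,D')=\frac12\iint \operatorname{sign}\big(f(x)-f(x')\big)\,dD(x)\,dD'(x').$$

This form is bilinear and antisymmetric. The AUC of $f$ for $P_k$ against $P_{k'}$, with ties counted as one half, is $\frac12+B_f(P_k,P_{k'})$.

A multi-class model $\boldsymbol f=(f_1,\dots,f_K)\in\mathcal F^K$ has one score for each class. Its multi-class AUC (Hand and Till 2001) is the average over ordered pairs of classes:

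$$\mathrm{AUC}(\boldsymbol f)=\frac12+\frac{1}{K(K-1)}\sum_{k\ne k'}B_{f_k}(P_k,P_{k'})=\frac12+\frac1{K-1}\sum_kB_{f_k}(P_k-P_0,P_0).\tag{1}$$

The balanced accuracy of a classifier $h\in\mathcal H$ is

$$\mathrm{BA}(h)=\frac1K\sum_kP_k(h=k)=\frac1K+\frac1K\sum_k(P_k-P_0)(h=k).\tag{2}$$

The *excess risk* of a model is its shortfall from the supremum over $\mathcal F^K$ or $\mathcal H$. The *dimension* of $\mathcal F$ is the VC dimension of the sets $\{f>t\}$, $f\in\mathcal F$, $t\in\mathbb R$. The dimension of $\mathcal H$ is the largest, over $k$, of the VC dimensions of $\{\{h=k\}:h\in\mathcal H\}$. We make the usual measurability assumptions.

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with the measure $d\pi_1\cdots d\pi_{K-1}$. We write $\mathbf e_k$ for the unit vectors and $|\cdot|$ for the Euclidean or Frobenius norm. The matrix $Q=I-\frac1K\mathbf 1\mathbf 1^\top$ projects onto the vectors whose entries sum to zero.

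## 3 Ord-U$^m$: The Method

Let $K\ge3$. The prior vectors $\pi_1,\dots,\pi_m$ are independent draws from an unknown density $\nu$ on $\Delta$ that satisfies

$$\nu\le L,\qquad|\nu(\pi)-\nu(\pi')|\le L\|\pi-\pi'\|_\infty^{1/2}.\tag{3}$$

Given the priors, the sets are independent, and $\mathrm U_i$ consists of $n$ independent draws from

$$p_i=\sum_k\pi_{ik}P_k.$$

The learner sees the sets and the *orders*: for each $k$, the permutation that sorts $\pi_{1k},\dots,\pi_{mk}$. The density may vanish on most of $\Delta$. In particular, no set has to be nearly pure, and all sets may have the same majority class.

For AUC only, the learner also sees an independent unlabeled set $\mathrm U_0$ of $mn$ draws from $P_0$. Section 3.3 shows that this set cannot simply be dropped.

### 3.1 Consistent Learning by Reweighting the Sets

Give each set a weight vector $w_i\in\mathbb R^K$, whose entries may be negative. Let $\hat p_i$ and $\hat P_0$ be the empirical distributions of $\mathrm U_i$ and $\mathrm U_0$, and put $\hat D_k=\sum_iw_{ik}\hat p_i$. We train by solving

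$$\hat f_k\in\arg\max_{f\in\mathcal F}B_f(\hat D_k,\hat P_0)\quad(1\le k\le K),\qquad\text{or}\qquad\hat h\in\arg\max_{h\in\mathcal H}\sum_k\hat D_k(h=k).\tag{4}$$

**Theorem 1 (Consistency).** *Suppose $\sum_iw_i\pi_i^\top=sQ$ for some $s>0$. Then the population versions of (4) have the same maximizers as $\mathrm{AUC}$ and $\mathrm{BA}$.*

*Proof.* The assumption gives $\sum_iw_{ik}p_i=s(P_k-P_0)$. Compare with (1) and (2). ∎

For $K=2$, the range of $Q$ is a line. Any weights in that line with $\sum_iw_i=0$ give a multiple of $Q$, and the order is needed only to make $s$ positive. For $K\ge3$, the weights must satisfy $(K-1)^2-1$ further equations in the unknown priors.

To see why the orders can supply these equations, consider another assignment of priors with the same orders. It has the form $(g_1(\pi_{i1}),\dots,g_K(\pi_{iK}))$ with increasing functions $g_k$, and its entries also sum to one. If $\sum_kg_k(\pi_k)$ is constant on an open ball in $\Delta$ and $K\ge3$, then the $g_k$ are affine there, with a common slope. This is the classical Pexider equation. Our task is to exploit it at the optimal rate when it is known to hold only at $m$ random points.

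### 3.2 Ord-U$^m$: Computing the Weights from Orders

The algorithm first selects a *window* $W=\prod_k[\ell_k,r_k]$ on which $\nu$ is bounded below. It does so from the orders among a constant number $m_0$ of sets, by the rule in Appendix A. The endpoints of $W$ are priors of these sets, so membership in $W$ can be read from the orders.

It then maintains step functions $g=(g_1,\dots,g_K)$. We write $g(\pi)=(g_k(\pi_k))_{k}$. Every breakpoint is the prior of some set, so $g(\pi_i)$ can also be read from the orders. Each round recenters the current estimates and passes them to neighbors in the $K$ rankings.

> **Algorithm 1: Ord-U$^m$**
>
> **Input:** the unlabeled sets, the $K$ orders, $L$ and a confidence parameter $\delta$.
>
> 1. Select $W$ from the first $m_0$ sets. Of the other sets, retain the $m'$ whose priors lie in $W$.
> 2. Put $J=\lceil\log^2m'\rceil$ and $M_j=\lceil m'/(10(J-j+1)^2)\rceil$. In order of index, split the retained sets into one seed, batches of sizes $2M_1-1,\dots,2M_J-1$, and a remainder $\mathcal T$.
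> 3. Let $g^0_k(t)$ be the indicator that $t$ exceeds the $k$-th prior of the seed.
> 4. For $j=1,\dots,J$ and each class $k$:
>    - Sort batch $j$ by the $k$-th order. The sets in even positions cut $[\ell_k,r_k]$ into $M_j$ cells.
>    - Each cell contains exactly one set $i$ in an odd position. On that cell, let $g^j_k$ equal $(Qg^{j-1}(\pi_i))_k$.
> 5. For $i\in\mathcal T$, let $z_i$ be $Qg^J(\pi_i)$ minus its average over $\mathcal T$. Put $w_i=\big(\sum_{i'\in\mathcal T}z_{i'}z_{i'}^\top\big)^{+}z_i$, where $+$ denotes the pseudoinverse. All other weights are zero.
>
> **Output:** a solution of (4).

If step 1 or 2 cannot be carried out, all weights are set to zero. Evaluating $g^{j-1}$ on the next batch amounts to merging sorted lists. For fixed $K,L,\delta$, steps 1–5 therefore take $O(m)$ operations. The cost of solving (4) depends on the model class, as it does in supervised learning.

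### 3.3 Theoretical Analysis

We first show that the orders determine the priors, and that they determine the weights even more accurately. Let $\bar\pi_{\mathcal T}$ be the average prior over $\mathcal T$.

**Theorem 2 (Priors and weights from orders).** *For $K\ge3$, $L$ and $\delta\in(0,1)$, there is $C=C(K,L,\delta)$ with the following property. If $\nu$ satisfies (3) and $m\ge C$, then with probability at least $1-\delta$ we have $|\mathcal T|\ge m/C$, and there is $a\in[1/C,C]$ such that*

$$\frac1{|\mathcal T|}\sum_{i\in\mathcal T}\big|z_i-a(\pi_i-\bar\pi_{\mathcal T})\big|^2\le\frac C{m^2},\qquad\sum_i|w_i|^2\le\frac Cm,\qquad\Big|\sum_iw_i\pi_i^\top-\frac1aQ\Big|\le\frac C{m^{3/2}}.$$

The second bound controls the variance of (4), and the third controls its bias. Put

$$R_{m,n,d}=\min\Big\{1,\sqrt{\frac d{mn}}\Big\}+m^{-3/2}.$$

**Theorem 3 (Excess risk).** *Let $K\ge3$, let $\nu$ satisfy (3), and let $P_1,\dots,P_K$ be arbitrary. Suppose $\mathcal F$ and $\mathcal H$ have dimension at most $d$, where $d\ge1$. For all $m,n\ge1$, with probability at least $1-\delta$,*

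$$\sup_{\mathcal F^K}\mathrm{AUC}-\mathrm{AUC}(\hat{\boldsymbol f})\le C R_{m,n,d},\qquad\sup_{\mathcal H}\mathrm{BA}-\mathrm{BA}(\hat h)\le CR_{m,n,d},$$

*where $C=C(K,L,\delta)$. The classifier $\hat h$ does not use $\mathrm U_0$.*

Ord-U$^m$ ignores the instances when it computes the weights. One might expect to do better by using them, especially when the sets are large. In the minimax sense, this is impossible.

**Theorem 4 (Lower bound).** *For every $K\ge3$ there are constants $c_K,L_K>0$ and a density $\nu_0$ satisfying (3) with $L=L_K$ such that the following holds for all $m,n\ge1$ and $d\ge2$.*

1. *For every $\mathcal F$ of dimension $d$ and every learner with output in $\mathcal F^K$, there are $P_1,\dots,P_K$ for which the excess AUC risk is at least $c_KR_{m,n,d}$ with probability at least $1/4$.*
2. *The same holds for balanced accuracy, for some class $\mathcal H$ of dimension at most $d$, which may depend on $m$ and $n$.*

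*Both statements hold even if the learner knows $\nu_0$, sees $\mathrm U_0$, and is told the joint order of all $mK$ priors.*

For $L\ge L_K$ and fixed $\delta<1/4$, Theorems 3 and 4 determine the minimax rate up to constants. The proof shows that the first term is necessary even when every instance is labeled. Orders thus match full supervision when $n\le dm^2$. Beyond that point, larger sets no longer improve the rate.

**Why AUC needs $\mathrm U_0$.** Let $\mathcal X=\{x^1,x^2,x^3\}$, let $\mathcal F$ contain all scores, and put

$$P_k(x^1)=0.2+0.1\cdot\mathbb I[k\in\{1,2\}],\qquad P_k(x^2)=0.2+0.1\cdot\mathbb I[k\in\{1,3\}].$$

Take $\nu$ supported in the interior of $\Delta$. For small $t$, translate $\nu$ by $t(\mathbf e_2-\mathbf e_3)$ and subtract $t(P_2-P_3)$ from every $P_k$. The orders and the mixtures $p_i$ do not change. However, the ratio $P_1/P_0$, which the optimal $f_1$ must follow, is larger at $x^1$ than at $x^2$ for $t>0$, and smaller for $t<0$. Without $\mathrm U_0$, no learner is consistent for both signs.

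## 4 Related Works

**Learning from unlabeled sets.** Lu et al. (2019, 2021) and Scott and Zhang (2020) learn binary classifiers from sets with known priors. Menon et al. (2015) and Charoenphakdee, Lee, and Sugiyama (2019) show that binary AUC and balanced error are immune to mutual contamination. Theorem 1 is an elementary multi-class form of that observation. Xie, Liu, and Li (2023) use it to learn from $m$ ordered sets, and their setting is our starting point. Wu et al. (2023) need only one comparison of priors, in the binary case and under irreducibility.

For more classes, Tang et al. (2022) rewrite the risk using known priors. Unknown priors have been handled through joint irreducibility (Katz-Samuels, Blanchard, and Scott 2019), separability (Bonnet-Guerrini et al. 2026), or independence between features (Kanamori, Hirose, and Yamamoto 2026). These works restrict the classes and can work with few sets. We leave the classes unrestricted, but need many sets and their orders. Supervised multi-class AUC optimization is studied by Yang et al. (2021).

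**Recovering numbers from orders.** The principle that additivity turns ordinal scales into interval scales underlies conjoint measurement (Debreu 1960; Luce and Tukey 1964). Step 4 is a randomized power iteration for the smallest additive principal component. That notion and its population operator are due to Donnell, Buja, and Stuetzle (1994), building on Breiman and Friedman (1985). Tan, Buja, and Ma (2015) prove consistency of a kernel version. Ordinal embedding asks a related question about comparisons of distances (Arias-Castro 2017; Ellenberg and Jain 2019).

The gain from $m^{-1}$ to $m^{-3/2}$ has the same source as in stratified Monte Carlo integration (Bakhvalov 1959; Haber 1966). Here both the sample locations and the strata are unobserved. To our knowledge, the rates in Theorems 2 and 3 and the $m^{-3/2}$ lower bound are new.

## 5 Conclusion

When priors are drawn from a bounded Hölder density, one ranking of the sets per class is enough to optimize balanced accuracy. With one balanced unlabeled sample, it is also enough to optimize the multi-class AUC. The minimax cost of replacing priors by rankings is an additive term of order $m^{-3/2}$ for every fixed $K\ge3$.

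The results are theoretical and assume exact rankings. The upper-bound constants come partly from a compactness argument and may grow quickly with $K$. Noisy rankings and the sharp dependence on $K$ remain open.

## References

Arias-Castro, E. 2017. Some theory for ordinal embedding. *Bernoulli* 23.

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015).

Bonnet-Guerrini, R.; Ioannou-Nikolaides, J.; Petersen, T.; and Piuri, V. 2026. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

Breiman, L.; and Friedman, J. H. 1985. Estimating optimal transformations for multiple regression and correlation. *JASA* 80.

Charoenphakdee, N.; Lee, J.; and Sugiyama, M. 2019. On symmetric losses for learning from corrupted labels. *ICML*.

Debreu, G. 1960. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*.

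Donnell, D. J.; Buja, A.; and Stuetzle, W. 1994. Analysis of additive dependencies and concurvities using smallest additive principal components. *Annals of Statistics* 22.

Ellenberg, J. S.; and Jain, L. 2019. Convergence rates for ordinal embedding. arXiv:1904.12994.

Haber, S. 1966. A modified Monte-Carlo quadrature. *Mathematics of Computation* 20.

Hand, D. J.; and Till, R. J. 2001. A simple generalisation of the area under the ROC curve for multiple class classification problems. *Machine Learning* 45.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69.

Kanamori, T.; Hirose, Y.; and Yamamoto, S. 2026. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Katz-Samuels, J.; Blanchard, G.; and Scott, C. 2019. Decontamination of mutual contamination models. *JMLR* 20.

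Lu, N.; Lei, S.; Niu, G.; Sato, I.; and Sugiyama, M. 2021. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*.

Lu, N.; Niu, G.; Menon, A. K.; and Sugiyama, M. 2019. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*.

Luce, R. D.; and Tukey, J. W. 1964. Simultaneous conjoint measurement. *Journal of Mathematical Psychology* 1.

Menon, A. K.; van Rooyen, B.; Ong, C. S.; and Williamson, R. C. 2015. Learning from corrupted binary labels via class-probability estimation. *ICML*.

Scott, C.; and Zhang, J. 2020. Learning from label proportions: A mutual contamination framework. *NeurIPS*.

Tan, X. L.; Buja, A.; and Ma, Z. 2015. Kernel additive principal components. arXiv:1511.06821.

Tang, Y.; Lu, N.; Zhang, T.; and Sugiyama, M. 2022. Multi-class classification from multiple unlabeled datasets with partial risk regularization. arXiv:2207.01555.

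Wu, Y.; Xia, X.; Yu, J.; Han, B.; Niu, G.; Sugiyama, M.; and Liu, T. 2023. Making binary classification from multiple unlabeled datasets almost free of supervision. arXiv:2306.07036.

Xie, Z.; Liu, Y.; and Li, M. 2023. AUC optimization from multiple unlabeled datasets. arXiv:2305.15776.

Yang, Z.; Xu, Q.; Bao, S.; Cao, X.; and Huang, Q. 2021. Learning with multiclass AUC: Theory and algorithms. arXiv:2107.13171.

## Appendix

In Appendices A–D, $c$ and $C$ are positive constants that depend only on $K,L,\delta$ and may change from line to line. We use a bounded number of events of probability at least $1-\delta$. The theorems follow by running the argument, and the window rule, with $\delta$ divided by that number.

### A Selecting the Window

Call a window $W=\prod_k[\ell_k,r_k]\subset[0,1]^K$ *$\gamma$-regular* if $\nu\ge\gamma$ on $\Omega=W\cap\Delta$ and, for every $k$,

$$r_k-\ell_k\ge\gamma,\qquad 1-r_k-\sum_{k'\ne k}\ell_{k'}\ge\gamma,\qquad\ell_k+\sum_{k'\ne k}r_{k'}-1\ge\gamma.\tag{5}$$

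**Lemma 1.** *There are $m_0$, $\gamma>0$ and a rule, all depending only on $K,L,\delta$, with the following property. From the orders among the first $m_0$ sets, the rule selects with probability at least $1-\delta$ a $\gamma$-regular window whose endpoints are priors of those sets.*

*Proof.* Balls are taken in the sup norm, within the hyperplane $\sum_k\pi_k=1$. A slab $\{x\le\pi_k\le x+y\}$ has mass at most $Ly$.

Let $u$ be the prior vector of the first set. Put $\theta=\delta/(4+2KL)$ and $\omega=\min(\theta,\theta^2/L^2)$. With probability at least $1-\delta/2$, we have $\nu(u)\ge2\theta$ and $\min_ku_k\ge\theta$. The ball $O$ of radius $\omega$ around $u$ then lies in $\Delta$, and $\nu\ge\theta$ on it.

Let $3q_1$ be $\theta$ times half the volume of $O$. Put $\omega'=\min(\omega,q_1/L)/4$, and let $3q_2$ be $\theta$ times the volume of a ball of radius $\omega'/20$. Then $q_2\le q_1$.

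Let $\hat\nu$ be the empirical law of the priors of sets $2,\dots,m_0$. Products of intervals form a VC class. For a large constant $m_0$, with probability at least $1-\delta/2$, we therefore have $|\hat\nu-\nu|<q_2$ on all such products. Assume both events.

The rule considers windows that contain $u$ and have endpoints among these priors. It accepts the first one for which:

- every slab $\{\ell_k\le\pi_k\le r_k\}$ has $\hat\nu$-mass at most $2q_1$;
- $W$, and for every $k$ the two sets
$$\{\pi_k\ge r_k,\ \pi_{k'}\ge\ell_{k'}\ \forall k'\ne k\},\qquad\{\pi_k\le\ell_k,\ \pi_{k'}\le r_{k'}\ \forall k'\ne k\},$$
have $\hat\nu$-mass at least $2q_2$.

Both conditions depend only on the orders.

*An accepted window is regular.* Its slabs have mass less than $3q_1$, so none contains half of $O$. Hence $\Omega\subset O$. The three kinds of sets in the second condition have mass at least $q_2$. Within $\Delta$, they lie in slabs whose widths are the three expressions in (5). So we may take $\gamma=\min(\theta,q_2/L)$.

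*Some window is accepted.* Put $\mathbf d_k=\mathbf e_k-\frac1{K-1}\sum_{k'\ne k}\mathbf e_{k'}$. The balls of radius $\omega'/20$ around $u\pm1.05\,\omega'\mathbf d_k$ contain sample points. We can thus choose all $u_k-\ell_k$ and $r_k-u_k$ in $[\omega',1.1\omega']$. The slabs then have mass at most $2.2L\omega'\le q_1$, which gives the first condition. Since $K\ge3$, the sets in the second condition contain the balls of radius $\omega'/20$ around $u$ and $u\pm1.5\,\omega'\mathbf d_k$, respectively. Each of these has mass at least $3q_2$. ∎

### B The Population Iteration

Fix a $\gamma$-regular window. Put $I_k=[\ell_k,r_k]$ and $\mu=\nu(\cdot\mid\Omega)$. In Appendices B and C, $\pi=(\pi_k)_k$ denotes a generic draw from $\mu$.

For $t\in I_k$, (5) gives a point of $\Omega$ with $\pi_k=t$ and $\pi_{k'}=\ell_{k'}+\lambda(r_{k'}-\ell_{k'})$ for all $k'\ne k$, where $\lambda\in[\gamma/K,1-\gamma/K]$. These other coordinates are at least $\gamma^2/K$ from their endpoints. Every slice $\Omega\cap\{\pi_k=t\}$ therefore has $(K-2)$-dimensional volume at least $c$. It follows that $\nu(\Omega)\ge c$, and that the marginal densities satisfy

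$$c\le\mu_k\le C\quad\text{on }I_k.\tag{6}$$

We work in $\bigoplus_kL^2(\mu_k)$, with $\langle g,\phi\rangle=\mathbb E_\mu[g(\pi)\cdot\phi(\pi)]$ and norm $\|\cdot\|$. Let $\|\phi\|_*$ be the largest, over the components of $\phi$, of the sup norm plus the Hölder-$\frac12$ seminorm. Define

$$(Ag)_k(t)=\mathbb E_\mu[(Qg(\pi))_k\mid\pi_k=t].$$

Then $\langle Ag,\phi\rangle=\mathbb E_\mu[Qg(\pi)\cdot\phi(\pi)]$. So $A$ is self-adjoint, and

$$\langle Ag,g\rangle=\mathbb E_\mu|Qg(\pi)|^2=\|g\|^2-\frac1K\mathbb E_\mu\Big(\sum_kg_k(\pi_k)\Big)^2.\tag{7}$$

Put $\iota_k(t)=t-\mathbb E_\mu\pi_k$ and

$$\mathcal N=\Big\{a\iota+b:\ a\in\mathbb R,\ b\in\mathbb R^K,\ \sum_kb_k=0\Big\}.$$

The operator $A$ fixes every element of $\mathcal N$. Each $g$ has a unique decomposition $g=a\iota+b+\eta$ with $a\iota+b\in\mathcal N$ and $\eta\perp\mathcal N$. Here $a=\langle g,\iota\rangle/\|\iota\|^2$, and $\|\iota\|\ge c$.

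**Lemma 2.** *There is $\rho<1$, depending only on $K,L,\gamma$, such that for all $\eta\perp\mathcal N$ and $j\ge0$,*

$$\langle A\eta,\eta\rangle\le\rho^2\|\eta\|^2,\qquad\|A^j\eta\|_*\le C\rho^j\|\eta\|_*.$$

*Proof. Smoothing.* For $k\ne k'$, put $T_{kk'}\psi(t)=\mathbb E_\mu[\psi(\pi_{k'})\mid\pi_k=t]$. We claim that

$$\|T_{kk'}\psi\|_*\le C\|\psi\|_{L^2(\mu_{k'})}.\tag{8}$$

Drop a third coordinate and write the density as $\mu(t,y)$, where $t=\pi_k$ and $y\in\mathbb R^{K-2}$ includes $\pi_{k'}$. For $t,t'\in I_k$, the two slices differ on a set of volume at most $C|t-t'|$. On their intersection, the densities differ by at most $C|t-t'|^{1/2}$. Thus

$$\|\mu(t,\cdot)-\mu(t',\cdot)\|_{L^2(dy)}\le C|t-t'|^{1/2}.$$

By Cauchy–Schwarz and (6), the function $t\mapsto\int\psi(y_{k'})\mu(t,y)\,dy$ has $*$-norm at most $C\|\psi\|_{L^2(\mu_{k'})}$. The case $\psi=1$ gives $\|\mu_k\|_*\le C$. Dividing by $\mu_k\ge c$ proves (8).

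*Rigidity.* Suppose $g$ is continuous and $\sum_kg_k(\pi_k)=0$ on $\Omega$. Each interior point of $I_k$ is the $k$-th coordinate of an interior point of $\Omega$. Near that point, take the mixed second difference in the directions $x(\mathbf e_k-\mathbf e_{k'})$ and $x(\mathbf e_k-\mathbf e_{k''})$, with $k,k',k''$ distinct. All components except $g_k$ cancel, leaving

$$g_k(t+2x)-2g_k(t+x)+g_k(t)=0$$

for all nearby $t$ and small $x$. Hence $g_k$ is locally affine, and so affine on $I_k$. Moving along $\mathbf e_k-\mathbf e_{k'}$ shows that the slopes agree. Therefore $g\in\mathcal N$.

*The first inequality.* Suppose it fails for every $\rho<1$. By (7), there is a sequence of densities satisfying (3), $\gamma$-regular windows, and unit vectors $\eta\perp\mathcal N$ along which $\mathbb E_\mu(\sum_k\eta_k(\pi_k))^2\to0$. Conditioning on $\pi_k$ shows that $\eta_k$ is within $o(1)$ in $L^2$ of

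$$\tilde\eta_k=-\sum_{k'\ne k}T_{kk'}\eta_{k'}.$$

By (8), $\|\tilde\eta\|_*\le C$. Extend the $\tilde\eta_k$ continuously by constants to $[0,1]$. By Arzelà–Ascoli, along a subsequence the endpoints converge, and $\nu$ and $\tilde\eta$ converge uniformly. The limiting window is $\gamma$-regular, and $\mu$ converges in total variation. The limit of $\tilde\eta$ is continuous, has norm one, is orthogonal to $\mathcal N$, and has components that sum to zero on $\Omega$. This contradicts rigidity.

*The second inequality.* Enlarge $\rho$ so that $\rho^2\ge1-1/K$. Since

$$(A\phi)_k=\Big(1-\frac1K\Big)\phi_k-\frac1K\sum_{k'\ne k}T_{kk'}\phi_{k'},$$

(8) gives $\|A\phi\|_*\le\rho^2\|\phi\|_*+C\|\phi\|$. The first inequality gives $\|A^j\eta\|\le\rho^{2j}\|\eta\|$. Iterating, we obtain $\|A^j\eta\|_*\le C(j+1)\rho^{2j}\|\eta\|_*\le C\rho^j\|\eta\|_*$. ∎

### C Proof of Theorem 2

For a real random variable $X$, write $[X]_2=(\mathbb EX^2)^{1/2}$.

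**Lemma 3 (One round).** *Fix $g=a\iota+b+\eta$ as above. Let $g'$ be the result of one round of step 4 on $2M-1$ independent draws from $\mu$. Then $\mathbb E\|g'\|^2\le\|g\|^2$, and for every fixed $\phi$,*

$$\big[\|g'-a\iota-b\|\big]_2\le\rho\|\eta\|+\frac{C|a|}M,\tag{9}$$

$$\big[\langle g'-Ag,\phi\rangle\big]_2\le\frac{C\|\phi\|_*}{\sqrt M}\Big(\|\eta\|+\frac{|a|}M\Big).\tag{10}$$

*Proof.* Fix $k$. For $y:\Omega\to\mathbb R$, let $S_ky$ be the step function whose value on each cell is the value of $y$ at the set in odd position in that cell. Thus

$$g'_k=S_ky_k,\qquad y_k(\pi)=a\iota_k(\pi_k)+b_k+(Q\eta(\pi))_k.$$

Given the cuts in coordinate $k$, the priors of the sets in odd positions are independent. The one in cell $\Lambda$ has law $\mu(\cdot\mid\pi_k\in\Lambda)$. Both facts follow from the product form of the joint density of the sorted sample. Consequently,

$$\mathbb E\|S_ky\|^2_{L^2(\mu_k)}=\mathbb E_\mu y^2.\tag{11}$$

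Summing over $k$ and using (7) gives $\mathbb E\|g'\|^2\le\|g\|^2$.

Let $D(t)$ be the length of the cell containing $t$. If $D(t)>2x$, then one of $(t-x,t)$ and $(t,t+x)$ lies in that cell, and so contains at most one sample point. By (6), this has probability at most $Ce^{-cMx}$. Hence, uniformly in $t$,

$$\mathbb ED(t)^p\le CM^{-p}\qquad(p=1,2,3).\tag{12}$$

The affine part of $y_k$ is reproduced at $t$ with error at most $|a|D(t)$. By (11), (7) and Lemma 2, the remaining parts have total expected squared norm $\langle A\eta,\eta\rangle\le\rho^2\|\eta\|^2$. Minkowski's inequality gives (9).

For (10), consider

$$X(y)=\int (S_ky)\,\phi_k\,d\mu_k-\mathbb E_\mu[y(\pi)\phi_k(\pi_k)].$$

Condition on the cuts, and put $\sigma_\Lambda^2=\operatorname{Var}_\mu(y\mid\pi_k\in\Lambda)$. The conditional variance of $X(y)$ is at most $\|\phi\|_*^2\sum_\Lambda\mu_k(\Lambda)^2\sigma_\Lambda^2$. Its conditional mean is

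$$-\sum_\Lambda\mu_k(\Lambda)\operatorname{Cov}_\mu(y,\phi_k\mid\pi_k\in\Lambda),$$

whose absolute value is at most $\|\phi\|_*\sum_\Lambda\mu_k(\Lambda)|\Lambda|^{1/2}\sigma_\Lambda$. By Cauchy–Schwarz and (6),

$$\mathbb EX(y)^2\le C\|\phi\|_*^2\;\mathbb E\sum_\Lambda\mu_k(\Lambda)|\Lambda|\sigma_\Lambda^2.$$

For $y=(Q\eta)_k$, the sum is at most $\mathbb E_\mu[y^2D(\pi_k)]$. By (12), its expectation is at most $C\|\eta\|^2/M$. For $y=a\iota_k+b_k$, we have $\sigma_\Lambda\le|a||\Lambda|$, so the expectation is at most $Ca^2/M^3$. Since $X$ is linear in $y$, adding the two parts and summing over $k$ proves (10). ∎

*Proof of Theorem 2.* By Lemma 1 and a binomial tail bound, we may assume that the window is regular and $m'\ge cm$. Condition on the first $m_0$ priors and on which sets are retained. The retained priors are then independent with law $\mu$. The batches use at most $m'/3+J$ sets, so $|\mathcal T|\ge m'/2$ for large $m$.

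*Step 1: the error in norm.* Write $g^j=a_j\iota+b^j+\eta^j$ and $\epsilon_j=[\|\eta^j\|]_2$. Lemma 3 gives $\mathbb E\|g^j\|^2\le K$, and so $[a_j]_2\le C$. Since $\|\eta^j\|$ is the distance from $g^j$ to $\mathcal N$, (9) gives $\epsilon_j\le\rho\epsilon_{j-1}+C/M_j$. Therefore

$$\epsilon_j\le C\rho^j+\frac{C(J-j+1)^2}m,\qquad\text{and in particular}\qquad\epsilon_J\le\frac Cm.\tag{13}$$

Here we used that $\rho^J$ decays faster than any power of $m$.

*Step 2: the error against smooth functions.* Put $\xi^j=g^j-Ag^{j-1}$. By (10) and (13), for fixed $\phi$,

$$[\langle\xi^j,\phi\rangle]_2\le C\|\phi\|_*\Big(\frac{J\rho^j}{\sqrt m}+\frac{(J-j+1)^3}{m^{3/2}}\Big).\tag{14}$$

Let $\phi^\perp$ be the projection of $\phi$ onto $\mathcal N^\perp$. Then $\|\phi^\perp\|_*\le C\|\phi\|_*$, and

$$\langle\eta^J,\phi\rangle=\langle g^J,\phi^\perp\rangle=\langle g^0,A^J\phi^\perp\rangle+\sum_{j=1}^J\langle\xi^j,A^{J-j}\phi^\perp\rangle.$$

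Lemma 2 and (14) now give

$$[\langle\eta^J,\phi\rangle]_2\le C\|\phi\|_*\big(J^2\rho^J+m^{-3/2}\big)\le C\|\phi\|_*m^{-3/2}.\tag{15}$$

*Step 3: the slope stays positive.* We have

$$\langle g^0,\iota\rangle=\sum_k\operatorname{Cov}_\mu(g_k^0(\pi_k),\pi_k).$$

Each term is nonnegative because $g^0_k$ is nondecreasing. With probability at least $1-\delta$, the first coordinate of the seed is at least $c$ from both ends of $I_1$. By (6), this gives $a_0\ge c$.

Since $A\iota=\iota$, we have $a_J-a_0=\sum_j\langle\xi^j,\iota\rangle/\|\iota\|^2$. By (14),

$$[a_J-a_0]_2\le C\big(Jm^{-1/2}+J^4m^{-3/2}\big).$$

For large $m$, it follows that $a:=a_J$ lies in $[c,C]$ with probability at least $1-3\delta$.

*Step 4: the weights.* Write $\eta=\eta^J$, and let hats denote empirical moments over $\mathcal T$. The priors in $\mathcal T$ are independent of $g^J$, and

$$z_i=a(\pi_i-\bar\pi_{\mathcal T})+Q\big(\eta(\pi_i)-\hat{\mathbb E}\eta\big).\tag{16}$$

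By (13) and Markov's inequality, $\hat{\mathbb E}|\eta|^2\le C/m^2$ with probability at least $1-\delta$. This proves the first bound of the theorem.

Since $\mu$ has a bounded density, $\operatorname{Cov}_\mu(\pi)\succeq cQ$. Chebyshev's inequality and (16) show that, for large $m$ and with probability at least $1-\delta$,

$$\hat\Sigma:=\hat{\mathbb E}[zz^\top]\succeq cQ.$$

Hence $\sum_i|w_i|^2=\operatorname{tr}(\hat\Sigma^+)/|\mathcal T|\le C/m$, which is the second bound.

We also have $\sum_iw_i=0$ and $\sum_iw_iz_i^\top=Q$. Substituting (16) gives

$$Q-a\sum_iw_i\pi_i^\top=\hat\Sigma^+\Big(a\,\widehat{\operatorname{Cov}}(\pi,\eta)+Q\,\widehat{\operatorname{Cov}}(\eta,\eta)\Big)Q.$$

The last covariance is $O(m^{-2})$. To bound the other one, it suffices to bound $\hat{\mathbb E}[\psi(\pi)\eta_k(\pi_k)]$ when $\psi$ is $1$ or a coordinate of $\pi$.

Given $\eta$, this average has variance at most $\|\eta\|^2/|\mathcal T|$. Its conditional mean is $\langle\eta,\phi\rangle$, where $\phi_k(t)=\mathbb E_\mu[\psi\mid\pi_k=t]$ and the other components of $\phi$ vanish. Either $\phi_k$ is $1$ or the identity, or (8) applies, so $\|\phi\|_*\le C$. By (13) and (15), the average has second moment at most $Cm^{-3}$. Markov's inequality proves the third bound. ∎

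### D Proof of Theorem 3

We use the following standard bound. Let $X_j$ be independent, let $b_j$ be fixed real numbers, and let $\mathcal C$ have VC dimension at most $d$, where $d\ge1$. Then, with an absolute constant $C$,

$$\mathbb E\sup_{S\in\mathcal C}\Big|\sum_jb_j\big(\mathbb I[X_j\in S]-\Pr(X_j\in S)\big)\Big|\le C\Big(d\sum_jb_j^2\Big)^{1/2}.\tag{17}$$

It follows from symmetrization and Dudley's entropy integral. Indeed, the $L^2$ covering numbers of $\mathcal C$ at radius $\epsilon\le1$ are at most $(C/\epsilon)^{Cd}$ under every probability measure (Haussler 1995). This includes the measure with mass proportional to $b_j^2$ at $X_j$.

Excess risks are at most one, so we may assume that $m$ is large. Condition on priors for which Theorem 2 holds, and put $D_k=(P_k-P_0)/a$. Then $\sum_iw_{ik}p_i-D_k$ has total variation at most $Cm^{-3/2}$. The instances in $\hat D_k$ have weights $w_{ik}/n$, whose squares sum to at most $C/(mn)$.

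Write $\|D\|_{\mathcal F}=\sup_{f,t}|D(f>t)|$. By (17) and Markov's inequality, with probability at least $1-\delta$,

$$\max_k\|\hat D_k-D_k\|_{\mathcal F}+\|\hat P_0-P_0\|_{\mathcal F}\le C\Big(\sqrt{\frac d{mn}}+m^{-3/2}\Big).\tag{18}$$

By monotone limits, $\|D\|_{\mathcal F}$ also bounds $|D(f\ge t)|$ and $|D(\mathcal X)|$. Since $\operatorname{sign}(f-t)=\mathbb I[f>t]+\mathbb I[f\ge t]-1$, we get

$$|B_f(D,D')|=|B_f(D',D)|\le\tfrac32\|D\|_{\mathcal F}\,|D'|(\mathcal X).$$

Now

$$B_f(\hat D_k,\hat P_0)-B_f(D_k,P_0)=B_f(\hat D_k-D_k,\hat P_0)+B_f(D_k,\hat P_0-P_0).$$

Uniformly in $f$, this is at most a constant times the right side of (18) in absolute value. The AUC bound follows from (1), the optimality of $\hat f_k$, and $a\le C$.

For balanced accuracy, apply (17) to the sets $\{h=k\}$ in the same way, and use (2). ∎

### E Proof of Theorem 4

From now on, constants depend only on $K$. Put $\zeta=1/(1+K(K-1)/2)$ and

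$$\nu_0(\pi)\propto\prod_k\big(\pi_k-(k-1)\zeta\big)_+^6.$$

This density is $C^2$ on the hyperplane $\sum_k\pi_k=1$, and it satisfies (3) for some $L_K$. Almost surely $(k-1)\zeta<\pi_k<k\zeta$ for every $k$. The joint order of all priors therefore contains no more information than the $K$ separate orders.

It suffices to prove a lower bound for each term of $R_{m,n,d}$ and to use the larger one.

#### E.1 Moving the priors without changing their orders

For $|t|\le1/24$, let

$$\alpha_t=\big(\tfrac14-t,\ \tfrac12+2t,\ \tfrac34-t,\ \tfrac12,\dots,\tfrac12\big),\qquad\beta=\frac{d\alpha_t}{dt}=(-1,2,-1,0,\dots,0).$$

For $\Pi=(\pi_1,\dots,\pi_m)$, let $Z_t(\Pi)$ consist of the orders and the exact values $\alpha_t\cdot\pi_1,\dots,\alpha_t\cdot\pi_m$.

**Lemma 4.** *There is $c>0$ such that, for $\epsilon=cm^{-3/2}$ and $\Pi\sim\nu_0^{\otimes m}$, the laws of $Z_{-\epsilon}(\Pi)$ and $Z_\epsilon(\Pi)$ are within $1/4$ in total variation.*

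*Proof.* We construct a flow of the priors that usually keeps $Z_t$ fixed and barely changes their law. Coordinates that are nearly tied will move together.

*Step 1: the graph of near ties.* Let $G_r(\Pi)$ be the multigraph on the $m$ sets with an edge of color $k\in\{1,2,3\}$ between $i\ne j$ whenever $|\pi_{ik}-\pi_{jk}|\le r$. Call a cycle *mixed* if it uses at least two colors. Two parallel edges count as a cycle. Put $r_0=\lambda/m$ for a small constant $\lambda$, and let $N_i$ be the size of the component of $i$ in $G_{3r_0}$.

Each coordinate of a draw from $\nu_0$ has a bounded density. So a fixed tree on $N$ vertices is present with probability at most $(Cr_0)^{N-1}$. By Cayley's formula,

$$\Pr(N_i\ge N)\le\binom{m-1}{N-1}N^{N-2}(Cr_0)^{N-1}\le(C\lambda)^{N-1}.$$

A mixed cycle of length $N$ has a vertex at which two colors meet. The path through the other vertices is present with probability at most $(Cr_0)^{N-2}$. The remaining vertex must have two different coordinates in prescribed intervals. Since $K\ge3$, these two coordinates have a bounded joint density, so this has conditional probability at most $(Cr_0)^2$. Summing over vertices and colors, a mixed cycle exists with probability at most $\sum_{N\ge2}(C\lambda)^N$.

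Fix $\lambda$ so small that, for all $m$, we have $\mathbb EN_i^5\le C$ and the event

$$\mathcal E=\{G_{3r_0}\text{ has no mixed cycle, and }\max_iN_i\le2\sqrt m\}$$

has probability at least $7/8$. This is possible because the size condition fails with probability at most $m(C\lambda)^{\sqrt m}$.

*Step 2: the vector field.* We define the field for all $\Pi$ whose rows sum to one. Put

$$u_i=2(\beta\cdot\pi_i)(\mathbf e_1-\mathbf e_3),\qquad\chi=\big(\tfrac14-3t,\ -\tfrac12,\ \tfrac14+3t,\ 0,\dots,0\big).$$

The entries of each vector sum to zero. We have $\alpha_t\cdot u_i=-\beta\cdot\pi_i$ and $\alpha_t\cdot\chi=0$, and $|\chi_k|\ge1/8$ for $k\le3$.

Fix $r\in[r_0,2r_0]$. On a component of $G_r$ that has a mixed cycle, set $v_i^r=0$. On every other component, set $v_i^r=u_i+\tau_i\chi$, where $\tau$ vanishes at the smallest index and

$$\tau_i-\tau_j=(u_{jk}-u_{ik})/\chi_k\qquad\text{on each edge }ij\text{ of color }k.$$

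These increments sum to zero around any cycle of a single color, so $\tau$ exists and is unique. In both cases, $v^r_{ik}=v^r_{jk}$ on every edge of color $k$. Summing along a simple path shows that, for a fixed graph, $v_i^r$ is linear in the priors of its component, with coefficients bounded by $C$.

To remove the discontinuities, average over the threshold:

$$V_i(t,\Pi)=\frac1{r_0}\int_{r_0}^{2r_0}v_i^r\,dr.$$

This field has four properties.

(a) $V_{ik}=V_{jk}$ whenever $|\pi_{ik}-\pi_{jk}|\le r_0$. For $k>3$, both sides are zero.

(b) If $G_{2r_0}$ has no mixed cycle, then $\alpha_t\cdot V_i=-\beta\cdot\pi_i$ for all $i$.

(c) $|V_i|$ is at most $C\max_j|\pi_j|$ times the size of the component of $i$ in $G_{2r_0}$.

(d) $V$ is continuous in $t$ and locally Lipschitz in $\Pi$, uniformly in $t$. Almost everywhere on $\Delta^m$, $|\partial V_i/\partial\pi_j|\le CN_i^2/r_0$. This derivative vanishes unless $i$ and $j$ share a component of $G_{3r_0}$.

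Only (d) needs an argument. Move $\pi_j$ by a distance $x<r_0$. For $r\le2r_0$, the old and new graphs $G_r$ are both subgraphs of the old $G_{3r_0}$, so only the component of $j$ is affected. The graph $G_r$ changes only if $r$ is within $x$ of one of at most $3N_j$ gaps $|\pi_{jk}-\pi_{j'k}|$. For these $r$, the vector $v_i^r$ changes by at most $CN_j$. For all other $r$, it changes by at most $Cx$. Integrating over $r$ gives the bound on $\Delta^m$. The same argument gives a Lipschitz bound on any bounded set.

*Step 3: the flow preserves the observation.* Start from $\Pi(-\epsilon)\sim\nu_0^{\otimes m}$, and solve $\dot\Pi=V(t,\Pi)$ on $[-\epsilon,\epsilon]$. The solution exists and is unique by (c) and (d).

By (a), the difference $\pi_{ik}-\pi_{jk}$ has derivative zero whenever it lies in $[-r_0,r_0]$. It cannot change sign, so all orders are preserved.

Suppose $\Pi(-\epsilon)\in\mathcal E$. As long as no coordinate has moved by more than $r_0/2$, the current $G_{2r_0}$ is a subgraph of the initial $G_{3r_0}$. By (c), every coordinate then has speed at most $C\sqrt m$. For $c$ small, $2\epsilon\cdot C\sqrt m<r_0/2$, so this remains true up to time $\epsilon$. By (b),

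$$\frac d{dt}\big(\alpha_t\cdot\pi_i(t)\big)=\beta\cdot\pi_i+\alpha_t\cdot V_i=0.$$

Thus $Z_\epsilon(\Pi(\epsilon))=Z_{-\epsilon}(\Pi(-\epsilon))$ with probability at least $7/8$.

*Step 4: the flow nearly preserves the law.* Let $\varphi$ be the density of $\nu_0^{\otimes m}$. All derivatives are taken within the product of the hyperplanes $\sum_k\pi_{ik}=1$. Let $\Phi_t$ be the flow and $\mathcal J_t$ its Jacobian determinant. Liouville's formula, which holds almost everywhere for locally Lipschitz fields, gives

$$\frac d{dt}\big(\varphi(\Phi_t)\mathcal J_t\big)=\operatorname{div}(\varphi V)(\Phi_t)\,\mathcal J_t.$$

Put $\mathcal DV=\operatorname{div}(\varphi V)/\varphi$. Integrating and changing variables, we obtain

$$\mathrm{TV}\big(\operatorname{law}\Pi(\epsilon),\nu_0^{\otimes m}\big)\le\frac12\int_{-\epsilon}^\epsilon\mathbb E_\varphi|\mathcal DV|\,dt.\tag{19}$$

Two integrations by parts give the standard identity

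$$\mathbb E_\varphi(\mathcal DV)^2=\mathbb E_\varphi\operatorname{tr}\big((\nabla V)^2\big)-\mathbb E_\varphi\big[V^\top(\nabla^2\log\varphi)V\big].$$

For smooth $V$ there are no boundary terms, because $\varphi$ vanishes to sixth order. The identity extends to our field by mollification, since $|\nabla\log\varphi|^2$ and $|\nabla^2\log\varphi|$ are integrable against $\varphi$.

The Hessian of $\log\varphi$ is block diagonal, and $\operatorname{tr}((\nabla V)^2)\le|\nabla V|^2$. By (c) and (d),

$$\mathbb E_\varphi(\mathcal DV)^2\le C\sum_i\mathbb E\Big[\frac{N_i^5}{r_0^2}+N_i^2\sum_k\big(\pi_{ik}-(k-1)\zeta\big)^{-2}\Big]\le Cm^3.$$

The last step uses Step 1, Cauchy–Schwarz, and $\mathbb E(\pi_{ik}-(k-1)\zeta)^{-4}<\infty$. So the right side of (19) is at most $C\epsilon m^{3/2}$, which is at most $1/8$ for small $c$. Together with Step 3, this proves the lemma. ∎

#### E.2 The term $m^{-3/2}$

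Since $d\ge2$, there are points $x^0,x^1$ that $\mathcal F$ can rank strictly in either order. Let $P_k$ put mass $\alpha_{t,k}$ on $x^1$ and the rest on $x^0$, with $t=\pm\epsilon$.

Then $p_i(x^1)=\alpha_t\cdot\pi_i$ and $P_0(x^1)=1/2$. All the data can therefore be generated from $Z_t$ by a mechanism that does not depend on $t$. By Lemma 4, every guess of the sign of $t$ fails with probability at least $3/8$ for one of the two signs, whatever $n$ is.

On the other hand,

$$B_{f_2}(P_2-P_0,P_0)=t\operatorname{sign}\big(f_2(x^1)-f_2(x^0)\big).$$

The maximization in (1) separates over the classes. So the excess risk is at least $\epsilon/(K-1)$ unless $f_2(x^1)-f_2(x^0)$ has the sign of $t$.

For balanced accuracy, take $\mathcal H=\{h,h'\}$, where $h$ labels $(x^0,x^1)$ as $(1,2)$ and $h'$ labels them as $(2,3)$. Then

$$\mathrm{BA}(h)-\mathrm{BA}(h')=\frac{2\alpha_{t,2}-\alpha_{t,1}-\alpha_{t,3}}K=\frac{6t}K,$$

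and the same argument applies.

#### E.3 The term $\min\{1,\sqrt{d/(mn)}\}$

This is the usual hypercube argument, and we may reveal all priors and labels. Let $q=\lfloor d/2\rfloor$, and take $2q$ shattered points $x_1^\pm,\dots,x_q^\pm$. Let $P_2=\dots=P_K$ be uniform on them. For a uniformly random $\sigma\in\{\pm1\}^q$, let

$$P_1(x_j^\pm)=\frac{1\pm\sigma_j\epsilon}{2q},\qquad\epsilon=c\min\Big\{1,\sqrt{\frac d{mn}}\Big\}.$$

There are at most $2mn$ instances. Flipping one $\sigma_j$ changes the law of the data by at most $Cmn\epsilon^2/q$ in Kullback–Leibler divergence. For small $c$, Pinsker's inequality bounds the total variation distance by $1/50$.

The score $f_1$ contributes $B_{f_1}(P_1,P_2)/K$ to (1). By bilinearity,

$$B_f(P_1,P_2)=\epsilon\sum_j\sigma_jb_j(f),\qquad b_j(f)=\frac{B_f(\delta_{x_j^+}-\delta_{x_j^-},P_2)}{2q},\qquad|b_j(f)|\le\frac1{2q}.$$

Hence every learner has $\mathbb EB_{\hat f_1}(P_1,P_2)\le\epsilon/100$.

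Also, $B_f(P_1,P_2)=\frac\epsilon2B_f(P^+,P^-)$, where $P^+$ and $P^-$ are uniform on the heavier and lighter points. This lies in $[-\epsilon/4,\epsilon/4]$, and by shattering some $f\in\mathcal F$ attains $\epsilon/4$. Markov's inequality gives

$$\Pr\big(B_{\hat f_1}(P_1,P_2)>\epsilon/8\big)\le\frac{1/4+1/100}{3/8}<\frac34.$$

For some $\sigma$, the excess risk is therefore at least $\epsilon/(8K)$ with probability at least $1/4$.

For balanced accuracy, let $\mathcal H$ consist of all maps from these points to $\{1,2\}$. Then $K\,\mathrm{BA}(h)-1=(P_1-P_2)(h=1)$. This again has the form $\epsilon\sum_j\sigma_jb_j(h)$ with $|b_j|\le1/(2q)$. Its extreme values are $\pm\epsilon/2$, and its expectation under any learner is at most $\epsilon/100$. By Markov's inequality, for some $\sigma$ the excess risk is at least $\epsilon/(4K)$ with probability at least $1/4$. This completes the proof of Theorem 4. ∎
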